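# A Sharp Threshold for Identifying Spillovers with Missing Links and Unbounded Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survey networks omit links, and the chance of omission may depend on how many links a respondent has. Zhang (2020) point identifies treatment and spillover effects from in-degrees and out-degrees when degrees are bounded, and approximates them otherwise. This paper obtains point identification with unbounded degrees by also counting reciprocated links. Omissions may be correlated within a unit and may vary freely with its degree, subject to an exchangeability condition and a bound $\rho$ on their odds. No eigenvalue, ordering or completeness condition is needed. Let $\lambda$ be an observable index of the Poisson-type tail of the network, and let $x=\lambda\rho^2$. The effects at degree $k$ are identified if $k\ge 2x+3\sqrt x+1$, and all spillover effects are identified if $x\le0.65$. If $k+1\le 2x-30\sqrt x$, even their signs can be unidentified. Above the threshold, the minimax risk with $N$ observations is $\exp\{-\Theta(\log N/\log\log N)\}$.

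## 1 Introduction

A randomized program can affect the friends of its participants. Measuring this spillover requires knowing how many friends each unit has and how many of them are treated. When respondents omit links, both counts are understated, and the usual comparisons mix the effects for units of different true degrees.

Zhang (2020) treats the out-degree and the in-degree as two measures of the true degree and applies the matrix diagonalization of Hu (2008) to degrees up to some $K$. Her main result (Theorem 4.4 and Corollary 4.5) recovers the effects up to an error $O(\triangle_K)$, where $\triangle_K$ bounds the probability of a degree above $K$. This gives point identification when degrees are bounded. The constant in the error depends on $K$, so the result does not say whether the effects are identified when degrees are unbounded, as they are under a Poisson law.

We answer this question using a third statistic of the same network: the number of links reported by both ends. The answer depends on a single index $x$. With Poisson degrees and independent omissions, $x$ is the mean number of a unit's links that neither end reports. We prove three results.

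First, the effects are point identified at all degrees above $2x+O(\sqrt x)$, and at every degree when $x$ is small. For a broad class of reporting mechanisms, they are identified at every degree for any finite $x$. Zhang's conditions on distinct and ordered eigenvalues are not used.

Second, the constant 2 is exact. Below $2x-O(\sqrt x)$, there are observationally equivalent models with effects of opposite signs. They satisfy all of Zhang's identification assumptions for every $K$, so her error term cannot be removed under those assumptions alone. Variants of the construction show that our tail and exchangeability conditions cannot be dropped.

Third, we give an estimator that is consistent for the true effect, and we determine the order of the logarithm of the minimax risk.

The closest work after Zhang (2020) also uses repeated network measures. Li, Sussman and Kolaczyk (2021) assume independent link errors with constant rates. Lewbel, Qu and Tang (2026) study a linear model with error rates that may depend on covariates. Both allow false links, which we exclude. Other corrections use a parametric mixture (Hardy et al., 2019) or a low-rank network (Hayes and Levin, 2026). We model neither network formation nor the way in which omissions vary with the true degree.

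In the measurement error literature, Hu and Schennach (2008) handle latent variables with infinite support by assuming injective measurement operators. Our threshold theorem makes no such assumption. Hu and Sasaki (2017) identify a latent variable from two measures without a third, and that possibility is not new here.

Several of our tools are borrowed. Learning from the overlap of two lists is the idea of capture–recapture (Chapman, 1951), and Comola and Fafchamps (2017) use discordant reports to estimate misreporting in dyadic data. Combining duality with complex analysis follows the work of Moitra and Saks (2013), De, O'Donnell and Servedio (2017), and Polyanskiy, Suresh and Wu (2017) on population recovery, where the noise mechanism is known. Lemma B.1 uses the translation of Bargmann (1961). The threshold in Lemma B.2 is the one at which Gross and Witten (1980) found a transition for the same weight on the circle.

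Sections 2 and 3 describe the model and the data. Section 4 contains the identification results, Section 5 treats estimation, and Section 6 concludes. The appendices contain the proofs.

## 2 Model Setup

We use the model of Leung (2020) and Zhang (2020). Let $\mathbf A^*$ be the adjacency matrix of a random undirected network on a countable, ordered population $\mathcal P$. There are no self-links, and each unit has finitely many neighbors. Write $\mathcal N_i^*$ for the neighbors of $i$, $T_i^*=|\mathcal N_i^*|$ for its degree, and $S_i^*=\sum_{j\in\mathcal N_i^*}D_j$, where $D_j\in\{0,1\}$ is the treatment of $j$. The outcome is

$$Y_i=r(D_i,S_i^*,T_i^*,Z_i,\varepsilon_i),$$

where $r$ is unknown, $Z_i$ is observed and $\varepsilon_i$ is not. The conditional average structural function (CASF) is

$$m^*(d,s,n,z)=E[r(d,s,n,z,\varepsilon_i)\mid T_i^*=n,Z_i=z].$$

**Definition 1 (Treatment and Spillover Effects).** The effects at degree $n$ are

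$$\begin{aligned}\eta_T^*(s,n,z)&=m^*(1,s,n,z)-m^*(0,s,n,z),\\ \eta_S^*(d,s,s',n,z)&=m^*(d,s,n,z)-m^*(d,s',n,z).\end{aligned}$$

## 3 Observed Network under Missing Links

The reported network $\mathbf A$ satisfies $A_{ij}\le A_{ij}^*$ and need not be symmetric. Let $\mathcal N_i=\{j:A_{ij}=1\}$ and $\tilde{\mathcal N}_i=\{j:A_{ji}=1\}$, and put

$$T_i=|\mathcal N_i|,\qquad \tilde T_i=|\tilde{\mathcal N}_i|,\qquad R_i=|\mathcal N_i\cap\tilde{\mathcal N}_i|.$$

The record $O_i$ consists of $(Y_i,D_i,Z_i,T_i,\tilde T_i,R_i)$ and the treatments of the observed neighbors. Reciprocated neighbors are listed first, then the other outgoing neighbors, then the other incoming ones, each group in population order.

**Assumption 1 (Randomized Treatment and Nondifferential Missing Links).**

- (a) The $D_j$ are i.i.d. Bernoulli$(p)$, $0<p<1$, and jointly independent of $(\mathbf A^*,\mathbf A,\{Z_j,\varepsilon_j\}_{j\in\mathcal P})$.
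- (b) $\varepsilon_i\perp(\mathcal N_i^*,\mathcal N_i,\tilde{\mathcal N}_i)\mid T_i^*,Z_i$.
- (c) The law of $(\varepsilon_i,Z_i,T_i^*,T_i,\tilde T_i,R_i)$ does not depend on $i$. Also, $E|Y_i|<\infty$, and $\max_{d,s}|m^*(d,s,n,z)|$ grows at most polynomially in $n$.

This is a joint version of Zhang's Assumptions 1–3, with polynomial growth in place of a bounded CASF.

From now on we condition on $Z_i=z$ and suppress $z$ and $i$. Constants may depend on $z$, and identification statements hold for almost every $z$. Define

$$\pi_n=\Pr(T^*=n),\qquad \alpha_n(a)=\Pr(T=a\mid T^*=n),\qquad \beta_n(b)=\Pr(\tilde T=b\mid T^*=n).$$

Let $f_n(a)=\alpha_n(a)/\binom na$ and $g_n(b)=\beta_n(b)/\binom nb$. If $\pi_n=0$, we set $\alpha_n(n)=\beta_n(n)=1$ and $m^*(\cdot,\cdot,n)=0$.

**Assumption 2 (Two Network Measures).**

- (a) (Exclusion) $T\perp\tilde T\mid T^*$.
- (b) (Exchangeable Overlap) $\Pr(R=c\mid T^*=n,T=a,\tilde T=b)=\binom ac\binom{n-a}{b-c}\big/\binom nb$.

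Condition (a) is Zhang's Assumption 5. Condition (b) is additional. It holds if, given its size and the incoming reports, $\mathcal N_i$ is a uniformly chosen subset of $\mathcal N_i^*$. It does not restrict $\alpha_n$ or $\beta_n$.

**Assumption 3 (Bounded Missing Odds).** For a given $\rho\in(0,\infty)$ and all $0\le a\le n$,

$$f_n(a)\le\rho^{n-a}f_n(n),\qquad g_n(a)\le\rho^{n-a}g_n(n).$$

Under independent omissions, $\rho$ bounds the odds of omitting a link. The assumption requires no smoothness or monotonicity in $n$, and $\rho$ may exceed one.

**Example 3.1 (Independent Reporters).** Given the true network and all covariates, suppose that units report independently of each other. Unit $i$ draws a rate $\omega_i$ from a law that depends arbitrarily on $(T_i^*,Z_i)$, and reports each true link independently with probability $\omega_i$. Then Assumption 2 holds. For $q\in(0,1)$, Assumption 3 holds with $\rho=(1-q)/q$ if all $\omega_i\ge q$. It holds with $\rho=1/q$ if only $E[\omega_i\mid T_i^*,Z_i]\ge q$. This is the type of mechanism used to motivate the exclusion restriction in Zhang's Example A.1.

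A *structure* is a joint specification of the networks, treatments, covariates, errors and $r$. A quantity is *point identified* if it takes the same value in all structures that satisfy Assumptions 1–3 and generate the same law of $O_i$.

## 4 Main Results

We first express observed moments through a family of rank-one matrices. We then introduce an extrapolation problem that governs the recovery of these matrices, use it to identify the CASF, and show that the resulting threshold is sharp.

### 4.1 Decomposition of the Observed Moments

A *cell* is a triple $(a,b,u)$ with $\max(a,b)\le u\le a+b$. It stands for the event $\{T=a,\tilde T=b,R=c\}$ with $c=a+b-u$, on which the unit has $u$ observed neighbors. Let $I_{abu}$ be the indicator of this event.

Fix a target $m^*(d,s,k)$. When $T\ge k$, let $V$ count the treated units among the first $k$ listed neighbors, and put

$$Y^\circ=\frac{Y\,1[D=d,V=s]}{\binom ks p^{d+s}(1-p)^{k+1-d-s}}.$$

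The observed moments are

$$\begin{aligned}M(a,b,u)&=c!\,(a-c)!\,(b-c)!\,E[I_{abu}],\\ M^Y(a,b,u)&=c!\,(a-c)!\,(b-c)!\,E[Y^\circ I_{abu}]\qquad(a\ge k).\end{aligned}$$

The unknowns are

$$X_n(a,b)=n!\,\pi_nf_n(a)g_n(b),\qquad \bar m_n=E[m^*(d,s+B_{n-k},n)]\quad(n\ge k),$$

where $B_{n-k}$ is Binomial$(n-k,p)$. In particular, $\bar m_k$ is the target.

**Theorem 4.1 (Decomposition of Moments).** Under Assumptions 1 and 2,

$$M(a,b,u)=\sum_{n\ge u}\frac{X_n(a,b)}{(n-u)!},\qquad M^Y(a,b,u)=\sum_{n\ge u}\frac{X_n(a,b)\,\bar m_n}{(n-u)!}.\tag{1}$$

Let $a,b\ge k$ and $v=\max(a,b)$. By (1), the data give the value and the first $k$ derivatives at $w=1$ of

$$\sum_{h\ge0}X_{v+h}(a,b)\,w^h/h!.$$

The value at $w=0$ is $X_v(a,b)$, an entry in the last row or column of $X_v$. Since each $X_n$ has rank one, its last row and column determine it. Our proof combines these two facts in a contraction over all degrees at once.

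### 4.2 Extrapolation Method

Write $(h)_j=h(h-1)\cdots(h-j+1)$, with $(h)_0=1$.

**Definition 2 (Critical Values).** For $y>0$, let $\tau_k(y)$ be the supremum of $|t_0|$ over real sequences with $\sup_h|t_h|\le1$ and

$$\sum_{h\ge0}t_h(h)_j\frac{y^h}{h!}=0,\qquad j=0,\dots,k.\tag{2}$$

Let $x_k=\sup\{y>0:\tau_k(y)<1/3\}$, and let $\bar x_k$ be the positive solution of $2y-30\sqrt y=k+1$.

**Proposition 4.2.** The sequence $x_k$ is nondecreasing, with $x_0\ge\log(4/3)$, $x_1>0.65$ and $x_k\le\bar x_k$. If $k\ge2y+3\sqrt y+1$, then $y<x_k$. Consequently, both $x_k$ and $\bar x_k$ equal $k/2+O(\sqrt k)$.

### 4.3 Identification of the CASF

Define the *tail index* $\lambda$ and the index $x$ by

$$\lambda=\limsup_{n\to\infty}\big[n!\Pr(T=\tilde T=R=n)\big]^{1/n},\qquad x=\lambda\rho^2.$$

The tail index is a feature of the observed law. Put $P_n=X_n(n,n)=n!\Pr(T=\tilde T=T^*=n)$. Then

$$P_n\le n!\Pr(T=\tilde T=R=n),\qquad \min\{f_n(n),g_n(n)\}\ge(1+\rho)^{-n},\tag{3}$$

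where the second inequality follows from Assumption 3 and the binomial theorem. Since also $\Pr(T=n)\le\Pr(T^*\ge n)$, we have $\lambda<\infty$ exactly when $\pi_n\le C^{n+1}/n!$ for some $C$.

**Theorem 4.3 (Point Identification with Unbounded Degree).** Suppose Assumptions 1–3 hold and $x<x_k$. Then $m^*(\cdot,\cdot,n)$, and hence all treatment and spillover effects at degree $n$, are point identified for every $n\ge k$ with $\pi_n>0$. In particular, this holds whenever

$$k\ge2x+3\sqrt x+1.$$

**Corollary 4.4.** Under Assumptions 1–3, all spillover effects are point identified if $x\le0.65$. The whole CASF is point identified if $x<\log(4/3)$.

With bounded degrees, $\lambda=0$, and Zhang's invertibility condition implies Assumption 3 for some finite $\rho$. Given Assumption 2(b), her Corollary 4.5 is therefore contained in the case $x=0$, without her Assumptions 7 and 8.

**Example 4.1 (Sparse Dyadic Networks).** Let $T^*$ be mixed Poisson, with a random mean $\mu$ whose essential supremum $\bar\mu$ is finite. Let each end report each link independently with probability $q$, so that $\rho=(1-q)/q$. Poisson splitting gives

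$$n!\Pr(T=\tilde T=R=n)=E\big[(\mu q^2)^ne^{-\mu q(2-q)}\big].$$

Hence $\lambda=\bar\mu q^2$ and $x=\bar\mu(1-q)^2$. In the large-network limit of Zhang's Monte Carlo design, $\bar\mu=\frac{3\pi}2[\Phi(0)+\Phi(1/4)]<5.2$, where $\Phi$ is the standard normal CDF. Missing rates up to 30% give $x<0.47$, so all spillover effects are point identified. The researcher needs to know $\rho$, but not that omissions are independent or that their rate is constant.

Identification extends below the threshold when the true mechanism is regular. Call the kernel $\alpha$ *complete* if $\xi=0$ is the only sequence such that $|\xi_n|\le C^{n+1}/n!$ for some $C$ and $\sum_n\xi_n\alpha_n(a)=0$ for all $a$. The same definition applies to $\beta$.

**Theorem 4.5 (Point Identification at Every Degree).** Suppose the true structure satisfies Assumptions 1–3, $\lambda<\infty$, all $\pi_n$ are positive, and $\alpha$ and $\beta$ are complete. Then every observationally equivalent structure that satisfies Assumptions 1–3, with any finite bound on the odds, has the same $(\pi,\alpha,\beta,m^*)$.

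Here the competing structures need not be complete, and the value of $\rho$ need not be known.

**Example 4.2 (Complete Kernels).** Suppose that, given $T^*=n$ and $\omega$, a measure is Binomial$(n,\omega q_n)$. Let the law of $\omega\in[0,1]$ be free of $n$ with $E\omega>0$, and let $q_n\in(0,1]$ have a positive limit. Then its kernel is complete. This covers both measures in Zhang's random and dependent missing designs (DGP1 and DGP3), at any missing rate below one.

### 4.4 Sharpness of the Conditions

**Theorem 4.6 (Failure of Identification).** Fix $k\ge1$ and $\rho>0$. In each of the three cases below, there is a family of structures, indexed by $\delta$ in an open interval around zero, with the following properties. All members generate the same law of $O_i$. All have bounded outcomes and satisfy Assumptions 1, 2(a) and 3, as well as Assumptions 1–8 of Zhang (2020) for every $K$. The effects $\eta_T^*(s,k)$ and $\eta_S^*(d,s,s',k)$, $s>s'$, have the sign of $\delta$.

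- (a) Assumption 2(b) holds, and the tail index is any prescribed $\lambda$ with $k+1\le2x-30\sqrt x$.
- (b) Assumption 2(b) holds, and the member $\delta=0$ has any prescribed degree distribution with all $\pi_n>0$ and $(n!\pi_n)^{1/n}\to\infty$.
- (c) Assumption 2(b) is not imposed, and the tail index is any prescribed $\lambda$ with $x\ge230$.

Theorem 4.3 and case (a) locate the critical degree at $2x+O(\sqrt x)$. Case (b) shows that, with a geometric or power-law degree distribution, identification can fail at any degree, however small $\rho$ is. Case (c) shows that no such threshold holds without the restriction on the overlap.

## 5 Estimation

### 5.1 Two-Step Estimation Method

Suppose that there are no covariates and that $p$ is known. Fix $k\ge1$ and $\lambda,\rho>0$ with $x=\lambda\rho^2<x_k$. Let $\mathfrak M$ be the class of structures that satisfy Assumptions 1–3 and

$$|Y|\le1,\qquad \sup_n\lambda^{-n}n!\Pr(T=\tilde T=R=n)\le C_0,\qquad \Pr(T=\tilde T=T^*=k)\ge1/C_0.$$

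The target is $\eta=\eta_S^*(d,s,s',k)$ with $s\ne s'$. Put $\ell_N=\log N/\log\log N$ and $L=\lfloor\ell_N\rfloor$.

**Step 1. Cell moments.** Estimate $M$ and $M^Y$ by sample averages on the cells with $k\le a,b\le L$ and $u\le\max(a,b)+k$.

**Step 2. Minimum distance.** Choose a member of $\mathfrak M$ that minimizes, to within $1/N$, the largest discrepancy between its moments and these estimates. Report its $m^*(d,s,k)$. Repeat for $s'$, and let $\hat\eta$ be the difference.

For measurability, the choice is made from a countable subclass whose moment vectors are dense.

### 5.2 Asymptotic Properties

**Assumption 4 (Local Dependence).** Each of $O_1,\dots,O_N$ has the law of $O_i$. For a fixed $C_1$ and all bounded measurable $\psi$,

$$\operatorname{Var}\Big[N^{-1}\sum_{i=1}^N\psi(O_i)\Big]\le C_1E[\psi(O_i)^2]/N.$$

This holds, for example, with independent clusters of bounded size.

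**Theorem 5.1 (Minimax Rate).**

(a) Under Assumption 4,

$$\sup_{\mathfrak M}E|\hat\eta-\eta|\le\exp\{-[\log(x_k/x)-o(1)]\,\ell_N\}.$$

(b) If the records are i.i.d. and $C_0$ is large enough given $(k,\lambda,\rho)$, then

$$\inf_{\tilde\eta}\sup_{\mathfrak M}E|\tilde\eta-\eta|\ge\exp\{-[\log(\bar x_k/x)+o(1)]\,\ell_N\},$$

where the infimum is over all estimators.

By Proposition 4.2, both constants in the exponents equal $\log(k/(2x))+O(k^{-1/2})$. Part (a) gives consistency for the true effect, whereas Zhang's Theorem 5.2 gives consistency for a pseudo-true value when degrees are unbounded. Part (b) shows that a uniform polynomial rate requires further restrictions.

## 6 Conclusion

Counting reciprocated links makes it possible to identify spillover effects exactly without bounding degrees. Under a Poisson-type tail, the critical degree is $2\lambda\rho^2$ to first order, and complete reporting kernels give identification at every degree.

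Two questions remain open. We do not locate the threshold within its window of width $O(\sqrt x)$. Also, our negative results concern the unit-level records $O_i$ and do not impose mutual independence of all reporters. That restriction, or data on neighbors of neighbors, may lower the threshold.

## Appendix A. Examples

Throughout the appendices, $C$ is a finite constant that may change from line to line.

**Proof for Example 3.1.** Condition on the true network, all covariates and the reports of the other units. Each subset of $\mathcal N_i^*$ of size $a$ is then reported with probability $f_n(a)=E[\omega^a(1-\omega)^{n-a}]$, which depends only on $a$, $n=T_i^*$ and $Z_i$. Both parts of Assumption 2 follow.

If $\omega\ge q$, then $1-\omega\le\omega(1-q)/q$, which gives the first bound on $f_n$. If only $E\omega\ge q$, then $E\omega^{j+1}\ge E\omega^j\,E\omega$ gives $f_n(a)\le E\omega^a\le q^{-(n-a)}f_n(n)$.

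Given the true network and covariates, the incoming links are reported independently, each with probability at least $q$. Omitting exactly a given set of $h$ links therefore has at most $[(1-q)/q]^h$ times the probability of omitting none. Averaging over sets and over the conditioning variables gives the bound on $g_n$. ∎

**Proof for Example 4.2.** Let $\xi$ be as in the definition of completeness, with constant $C$. Multiply the $a$-th equation by $\binom aj$ and sum over $a$. The sums converge absolutely, and $E\omega^j>0$, so $\sum_n\xi_n\binom njq_n^j=0$ for all $j$. Thus the entire function $\sum_n\xi_n(1+q_nw)^n$ vanishes.

As in Abel–Gontcharoff interpolation, we evaluate each derivative at a different point. With $\tilde\xi_n=n!q_n^n\xi_n$, the $j$-th derivative at $w=-1/q_j$ gives

$$\tilde\xi_j=-\sum_{n>j}\tilde\xi_n\frac{(1/q_n-1/q_j)^{n-j}}{(n-j)!}.$$

Choose $J$ so that $|1/q_n-1/q_j|\le1/(2C)$ for $n,j\ge J$. The finite number $\sup_{n\ge J}|\tilde\xi_n|/C^n$ is then at most $e^{1/2}-1<1$ times itself, so it is zero. Hence $\xi$ has finite support. The kernel is triangular with a positive diagonal, so $\xi=0$. ∎

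## Appendix B. Lemmas

**Lemma B.1.** Let $y>0$.

- (a) $\tau_k(y)$ is nondecreasing in $y$ and nonincreasing in $k$.
- (b) $\tau_k(y)\le\int_0^yw^ke^w\,dw/k!$.
- (c) If $k+1\ge2y$, then $\tau_k(y)\le e^{-y}[2ey/(k+1)]^{(k+1)/2}$.
- (d) If $\sup_h|t_h|\le A$ and the sums in (2) are at most $\epsilon$ in absolute value, then $|t_0|\le\tau_k(y)A+C\epsilon$, where $C$ depends only on $(k,y)$.

*Proof.* (a) If $t$ is admissible at $y$, then $t_h(y/y')^h$ is admissible at $y'>y$. Raising $k$ adds constraints.

(b) For admissible $t$, put $G(w)=\sum_ht_hw^h/h!$. By (2), $G$ has a zero of order at least $k+1$ at $y$. Also, $G$ and all its derivatives are bounded in modulus by $e^{|w|}$. Taylor's formula at $y$, with integral remainder, gives the bound on $t_0=G(0)$.

(c) Put $J(w)=G((\sqrt y+w)^2)\exp(-y-2\sqrt y\,w)$. Then

$$|J(w)|\le\exp\big(|\sqrt y+w|^2-y-2\sqrt y\operatorname{Re}w\big)=e^{|w|^2},$$

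and $J(w)/w^{k+1}$ is entire. Apply the maximum principle on the disk of radius $\sqrt{(k+1)/2}$, which contains $-\sqrt y$. It gives

$$|t_0|e^y=|J(-\sqrt y)|\le[2y/(k+1)]^{(k+1)/2}e^{(k+1)/2}.$$

(d) The map from $(t_0,\dots,t_k)$ to their contributions to the $k+1$ sums is triangular and invertible. We can therefore make the sums vanish by changing these entries by at most $C\epsilon$. Apply Definition 2 to the changed sequence, which is bounded by $A+C\epsilon$. ∎

**Lemma B.2.** Let $y>0$ and let $j$ be an integer with $0\le j\le2y-30\sqrt y$. There are numbers $\theta_0=1$ and $\theta_h\in[1/4,3/4]$, $h\ge1$, such that

$$\sum_{h\ge0}\theta_hQ(h)\frac{(-y)^h}{h!}=0\quad\text{for every polynomial }Q\text{ of degree at most }j.\tag{B.1}$$

*Proof.* **Step 1.** Let $Q$ be real, of degree at most $j$, and normalized by $\sum_{h\ge0}|Q(h)|y^h/h!=1$. Put $F(w)=\sum_hQ(h)(yw)^h/h!$. We show that $|F(0)|\le1/5$ and $|F(-1)|\le1/5$.

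Expanding $Q$ in falling factorials gives $F(w)=e^{yw}\tilde Q(w)$, where $\tilde Q$ is a polynomial of degree at most $j$. We have $|F|\le1$ on the closed unit disk. The function $w^{-j}\tilde Q(w)e^{y/w}$ is analytic outside that disk, including at infinity, and has the same modulus as $F$ on the unit circle. It is therefore bounded by one outside the disk. For $w=|w|e^{i\vartheta}$ with $|w|\ge1$ and $\cos\vartheta\le0$, it follows that

$$\log|F(w)|\le j\log|w|+y(|w|-|w|^{-1})\cos\vartheta\le(j+2y\cos\vartheta)\log|w|.\tag{B.2}$$

Put $\Gamma=2y-j$ and $\varrho=\sqrt{\Gamma/(9y)}$, so that $\varrho<1/2$. Take $w_0$ on the unit circle within angle $\varrho$ of $-1$. A point of the circle $|w-w_0|=\varrho$ has argument within $\varrho+\arcsin\varrho\le2.1\varrho$ of $\pi$. There $\cos\vartheta<0$ and

$$j+2y\cos\vartheta\le-\Gamma+4.41\,y\varrho^2\le-\Gamma/2.$$

Thus $\log|F|\le0$ on all of this circle. On its outward third, $|w|\ge1+\varrho/2$ and $\log|w|\ge0.4\varrho$. Since $\log|F|$ is subharmonic, (B.2) gives

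$$\log|F(w_0)|\le-\Gamma\varrho/15.$$

The points $w_0$ fill a fraction $\varrho/\pi$ of the unit circle. A second use of subharmonicity gives

$$\log|F(0)|\le-\frac{\Gamma\varrho^2}{15\pi}=-\frac{\Gamma^2}{135\pi y}\le-\frac{900}{135\pi}<-\log5.$$

The same bound holds at $w_0=-1$, because $\varrho/\pi<1$.

**Step 2.** Since $F(0)=Q(0)$, Step 1 gives

$$2|F(0)+F(-1)|\le\frac45\le\sum_{h\ge1}|Q(h)|\frac{y^h}{h!}.$$

By homogeneity, the outer inequality holds for all real $Q$ of degree at most $j$. The Hahn–Banach theorem in $\ell^1$ yields numbers $\sigma_h\in[-1,1]$ such that

$$\sum_{h\ge1}\sigma_hQ(h)\frac{y^h}{h!}=-2[F(0)+F(-1)]$$

for all these $Q$. Set $\theta_h=1/2+(-1)^h\sigma_h/4$ for $h\ge1$. The sum in (B.1) is then

$$F(0)+\tfrac12[F(-1)-F(0)]-\tfrac12[F(0)+F(-1)]=0.\qquad∎$$

For the last lemma, fix $(d,s,k)$ and $\Lambda>0$, and put $y=\Lambda\rho^2$ and $\tau=\tau_k(y)$. Consider two structures that satisfy Assumptions 1–3 and have tail indices below $\Lambda$. Primes mark the second structure. Define

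$$H_n=X_n-X_n',\qquad H_n^Y=X_n\bar m_n-X_n'\bar m_n'.$$

With $v=\max(a,b)$ and $W(a,b)=\Lambda^v\rho^{2v-a-b}$, let

$$\kappa=\sup_{a,b\ge k}\frac{|H_v(a,b)|}{W(a,b)},\qquad \kappa^Y=\sup_{n\ge k}\frac{|H_n^Y(n,n)|}{\Lambda^n}.$$

Both are finite by (3) and Assumptions 1(c) and 3. Let $\epsilon(a,b)$ be the largest of $|M-M'|$ and $|M^Y-M^{Y\prime}|$ over the cells $(a,b,v+j)$, $0\le j\le k$.

**Lemma B.3 (Contraction).** For all $a,b\ge k$,

$$\frac{|H_v(a,b)|}{W(a,b)}\le3\tau\kappa+C\frac{\epsilon(a,b)}{W(a,b)}.\tag{B.3}$$

If $\kappa=0$ or $\sup_n|\bar m_n'|\le1$, then also

$$\frac{|H_a^Y(a,a)|}{\Lambda^a}\le\tau(\kappa^Y+4\kappa)+C\frac{\epsilon(a,a)}{\Lambda^a}.\tag{B.4}$$

The constant depends only on $(k,y)$.

*Proof.* Write $X_n(a,b)=P_n\phi_n(a)\gamma_n(b)$, where

$$\phi_n(a)=\frac{f_n(a)}{f_n(n)}\le\rho^{n-a},\qquad \gamma_n(b)=\frac{g_n(b)}{g_n(n)}\le\rho^{n-b}.$$

Expanding the right side verifies the identity

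$$H_n(a,b)=\gamma_n(b)H_n(a,n)+\phi_n'(a)H_n(n,b)-\phi_n'(a)\gamma_n(b)H_n(n,n).$$

Hence

$$|H_n(a,b)|\le3\kappa\Lambda^n\rho^{2n-a-b},\qquad k\le a,b\le n.\tag{B.5}$$

Set $t_h=H_{v+h}(a,b)/[W(a,b)y^h]$, so that $|t_h|\le3\kappa$. By (1), for $0\le j\le k$,

$$(M-M')(a,b,v+j)=W(a,b)\sum_ht_h(h)_j\frac{y^h}{h!}.$$

Lemma B.1(d) gives (B.3).

For the outcome moments, use the identity

$$H_n^Y(a,a)=\phi_n(a)\gamma_n(a)H_n^Y(n,n)+\bar m_n'\big[H_n(a,a)-\phi_n(a)\gamma_n(a)H_n(n,n)\big].$$

Under either stated condition, it gives $|H_n^Y(a,a)|\le(\kappa^Y+4\kappa)\Lambda^n\rho^{2(n-a)}$. Apply Lemma B.1(d) to $t_h=H_{a+h}^Y(a,a)/(\Lambda^ay^h)$ to obtain (B.4). ∎

## Appendix C. Proofs in Section 4

**Proof of Theorem 4.1.** By Assumption 2,

$$\Pr(T^*=n,I_{abu}=1)=\pi_nf_n(a)g_n(b)\binom na\binom ac\binom{n-a}{b-c}=\frac{X_n(a,b)}{c!\,(a-c)!\,(b-c)!\,(n-u)!}.$$

Next, condition on $(\mathcal N_i^*,\mathcal N_i,\tilde{\mathcal N}_i)$, with $T^*=n$ and $T\ge k$. By Assumption 1, the treatments remain i.i.d. and independent of $\varepsilon_i$, whose conditional law depends only on $n$. On $\{D=d,V=s\}$, the exposure $S^*$ is $s$ plus the sum of the other $n-k$ true neighbors' treatments. The denominator of $Y^\circ$ is the probability of this event, so the conditional mean of $Y^\circ$ is $\bar m_n$. Summing over $n$ proves (1). ∎

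**Proof of Proposition 4.2.** Monotonicity follows from Lemma B.1(a). Lemma B.1(b) gives $\tau_0(y)\le e^y-1$ and $\tau_1(y)\le1-(1-y)e^y$. The latter bound is continuous and is below $0.33$ at $y=0.65$. This proves the claims about $x_0$ and $x_1$.

Suppose $y>0$ and $k\ge2y+3\sqrt y+1$. Then $t=(k+1)/2-y\ge\frac32\sqrt y+1$. Lemma B.1(c) and the standard inequality $(1+w)\log(1+w)-w\ge w^2/(2+2w/3)$, $w\ge0$, give

$$-\log\tau_k(y)\ge(y+t)\log(1+t/y)-t\ge\frac{t^2}{2y+2t/3}\ge\frac{\frac94y+3\sqrt y+1}{2y+\sqrt y+\frac23}\ge\frac98>\log3.$$

The bound in Lemma B.1(c) is continuous in $y$, so $y<x_k$.

At $y=\bar x_k$, Lemma B.2 makes $t_h=(-1)^h\theta_h$ admissible in (2). Thus $\tau_k(\bar x_k)=1$ and $x_k\le\bar x_k$. Solving the two quadratic bounds in $\sqrt y$ gives the last claim. ∎

**Proof of Theorem 4.3 and Corollary 4.4.** Since $x_k$ is nondecreasing, it suffices to treat $n=k$. Two observationally equivalent structures have the same $p$ and $\lambda$, and $\epsilon(a,b)=0$ for all $a,b\ge k$. Choose $\Lambda>\lambda$ with $\Lambda\rho^2<x_k$, so that $\tau<1/3$.

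Taking the supremum in (B.3) gives $\kappa\le3\tau\kappa$, and hence $\kappa=0$. Then (B.4) gives $\kappa^Y\le\tau\kappa^Y$, and hence $\kappa^Y=0$. In particular,

$$P_k=P_k',\qquad P_k\bar m_k=P_k'\bar m_k'.$$

Since $\pi_k>0$, (3) implies $P_k>0$. Therefore $\bar m_k=\bar m_k'$, which is the assertion. The explicit conditions follow from Proposition 4.2, since spillover effects are nontrivial only at positive degrees. ∎

**Proof of Theorem 4.5.** We first record a consequence of completeness. Suppose that $(\xi_n)_{n\ge J}$ satisfies $|\xi_n|\le C^{n+1}/n!$ and $\sum_n\xi_n\beta_n(b)=0$ for all $b\ge J$. Since $\beta$ is triangular with a positive diagonal, we can choose $\xi_{J-1},\dots,\xi_0$ successively so that the equations also hold for $b<J$. Completeness then gives $\xi=0$. The same holds for $\alpha$.

Take a competing structure, and let $\rho$ be the larger of the two bounds on the odds. Choose $k$ with $x<x_k$. The preceding proof and (B.5) show that $H_n(a,b)=0$ whenever $a,b\ge k$.

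We lower this bound by induction. Suppose that $H_n(a,b)=0$ whenever $a,b>j$. For $n>j$, we then have $P_n'=P_n>0$, and the two structures have the same $\phi_n$ and $\gamma_n$ at arguments above $j$. Thus $H_n(j,b)=H_n(j,n)\gamma_n(b)$ for $b>j$, and the cell $(j,b,b)$ gives

$$0=\sum_{n\ge b}\frac{H_n(j,n)\gamma_n(b)}{(n-b)!}=b!\sum_{n\ge b}\xi_n\beta_n(b),\qquad \xi_n=\frac{H_n(j,n)}{n!\,g_n(n)}.$$

Since $|H_n(j,n)|\le P_n\rho^{n-j}$, (3) gives $|\xi_n|\le C^{n+1}/n!$. Hence $\xi=0$, and $\phi_n'(j)=\phi_n(j)$ for all $n>j$. Completeness of $\alpha$ gives $\gamma_n'(j)=\gamma_n(j)$ in the same way. Therefore $H_n(a,b)=0$ for $n>j$ and $a,b\ge j$. The cell $(j,j,j)$ now gives $H_j(j,j)=0$, which completes the induction.

All $X_n$ agree, and so do $\pi$, $\alpha$ and $\beta$. Finally, for any target $(d,s,k)$ and any $a\ge k$,

$$E\big[Y^\circ1[T=a]\big]=\sum_n\pi_n\bar m_n\alpha_n(a).$$

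Apply the first paragraph to $\xi_n=\pi_n(\bar m_n-\bar m_n')$, $n\ge k$. This gives $\bar m_k=\bar m_k'$. ∎

**Proof of Theorem 4.6.** There are no covariates. Steps 1–4 give the construction under Assumption 2(b), and Step 5 treats the three cases.

**Step 1. Degrees.** Let $\Lambda$ satisfy $y=\Lambda\rho^2\ge\bar x_k$, and take $\theta$ from Lemma B.2 with $j=k+1$. Let $\pi$ have full support. Define a base law by $f_n=g_n$ and

$$\phi_n(a)=\gamma_n(a)=\theta_{n-a}\rho^{n-a}\,1[\min(k,n)\le a\le n].$$

This determines $f_n$ and $P_n=n!\pi_nf_n(n)^2$. Units of degree at most $k$ have no missing links. For $n\ge k$, put

$$e_n=\frac{(n+1)P_k}{(k+1)P_n}(-\Lambda)^{n-k},\qquad X_n^\delta(a,b)=P_n\big[\phi_n(a)+\delta e_n\rho^{n-k}1[a=k]\big]\gamma_n(b).\tag{C.1}$$

For $n<k$, put $X_n^\delta=X_n$. Suppose that $e_n$ is bounded, and let $|\delta|\sup_n|e_n|\le1/4$.

Since $e_k=1$, we have $X_k^\delta=(1+\delta)X_k$. For $n>k$, we have $\theta_{n-k}+\delta e_n\in[0,1]$. Each $X_n^\delta$ is therefore nonnegative and of rank one, and it obeys the bounds in Assumption 3. Assign mass $\binom na\binom nbX_n^\delta(a,b)/n!$ to $\{T^*=n,T=a,\tilde T=b\}$, and draw $R$ according to Assumption 2(b).

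For $b\ge k$ and $n=b+h$, the perturbation is

$$X_n^\delta(k,b)-X_n(k,b)=\frac{\delta P_k}{k+1}(-\Lambda\rho)^{b-k}\,(b+h+1)\,\theta_h(-y)^h.\tag{C.2}$$

All other entries are unchanged. The absolute mass of the perturbation at degree $n$ is at most $C^{n+1}/n!$, so all sums below converge absolutely.

In a cell $(k,b,u)$ with $b\ge k$, we have $u-b\le k$ and $1/(n-u)!=(h)_{u-b}/h!$. Apply (B.1) to the polynomials $(b+h+1)(h)_{u-b}$ and $(h)_{u-b}$. It follows that, in every cell, the sums

$$\sum_{n\ge u}\frac{X_n^\delta(a,b)}{(n-u)!}\qquad\text{and}\qquad\sum_{n\ge u}\frac{X_n^\delta(a,b)}{(n+1)(n-u)!}\tag{C.3}$$

do not depend on $\delta$. The first sum shows that the total mass is one and that the law of $(T,\tilde T,R)$ does not depend on $\delta$.

**Step 2. Network.** Take $\mathcal P=\{1,2,\dots\}$ and draw $(T_i^*,T_i,\tilde T_i,R_i)$ independently from this law. As in a configuration model, give unit $i$ half-links of four kinds: $R_i$ reciprocated, $T_i-R_i$ outgoing, $\tilde T_i-R_i$ incoming, and $T_i^*-T_i-\tilde T_i+R_i$ unreported. Each kind occurs with positive probability at degree $k+2$, so almost surely infinitely many units own each kind.

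Process the units in order. Join each free half-link of the current unit to a complementary half-link of the first later unit that owns one and has no link yet. Outgoing and incoming half-links complement each other, and each of the other two kinds complements itself. Such a later unit exists because only finitely many links have been formed. The result is a simple network in which every unit has its prescribed counts.

**Step 3. Outcomes.** Let the treatments be i.i.d. Bernoulli$(p)$ and the $\varepsilon_i$ be i.i.d. uniform on $[0,1]$, independent of each other and of the networks. Set $Y_i=1[\varepsilon_i\le m^*(D_i,S_i^*,T_i^*)]$, where

$$m^*(d,s,n)=\frac12+\frac{1+\nu_n[d+s-(n+1)p]}{4(n+1)},\qquad \nu_k=\frac{\delta}{1+\delta},\qquad \nu_n=1\ \ (n\ne k).$$

These values lie in $[0,1]$. The treatment effect at degree $k$ is $\nu_k/[4(k+1)]$, and the spillover effect is $s-s'$ times this number. Both have the sign of $\delta$.

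Condition on a cell $(a,b,u)$, on $T^*=n$, on $D=d$, and on observed neighbors' treatments that sum to $s$. The probability that $Y=1$ is then

$$\frac12+\frac{1+\nu_n[d+s-(u+1)p]}{4(n+1)}.$$

The law of $O_i$ is thus determined by the two sums in (C.3) and a third sum,

$$\sum_{n\ge u}\frac{\nu_nX_n^\delta(a,b)}{(n+1)(n-u)!}.$$

The third sum equals the second except in the cell $(k,k,k)$. There it is smaller by

$$\frac{(1-\nu_k)(1+\delta)P_k}{k+1}=\frac{P_k}{k+1}.$$

Hence the law of $O_i$ does not depend on $\delta$.

**Step 4. Zhang's assumptions.** Her Assumptions 1–3 and 5 hold by construction. Her Assumption 4 holds for every $K$ with $\triangle_K=\Pr(T^*>K)$, since all true and observed degrees have positive probability.

Her Assumption 6 requires the restrictions of $\alpha$, $\beta$ and the joint law of $(T,\tilde T)$ to $\{0,\dots,K\}$ to be invertible. The first two are triangular with positive diagonals. The third does not depend on $\delta$. At $\delta=0$ it is the restriction of $\sum_n\pi_n\alpha_n\alpha_n^\top$, which is positive definite because $\alpha_0,\dots,\alpha_K$ span $\mathbb R^{K+1}$.

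Finally, $E[Y\mid T^*=n]=1/2+1/[4(n+1)]$ is bounded and strictly decreasing. This gives her Assumptions 7 and 8(c).

**Step 5. The three cases.**

(a) Take $\Lambda=\lambda$, and choose $\pi$ so that $P_n$ is proportional to $(n+1)\lambda^n$. Such a distribution exists by the second inequality in (3). Then $|e_n|=1$. At $\delta=0$,

$$P_n\le M(n,n,n)\le\sum_hP_{n+h}\frac{\rho^{2h}}{h!}\le C(n+1)\lambda^n,$$

so the tail index is $\lambda$.

(b) Take $\Lambda=\bar x_k/\rho^2$ and the prescribed $\pi$. By (3), $P_n\ge n!\pi_n(1+\rho)^{-2n}$. Hence $P_n^{1/n}\to\infty$, and $e_n$ is bounded.

(c) Choose $\Lambda$ and $P_n$ as in (a), and make three changes. Use Lemma B.2 with $j=1$, which is allowed when $x\ge230$. Divide $e_n$ by $\binom nk$. Set $R=\min(T,\tilde T)$.

For $a=k\le b$, the only cell of positive probability now has $u=b$. Its mass at degree $n$ is $\binom nkX_n^\delta(k,b)/[b!\,(n-b)!]$, and the factor $\binom nk$ cancels in the perturbation. Steps 1 and 3 therefore apply, using (B.1) only for the polynomials $b+h+1$ and $1$. Steps 2 and 4 are unchanged.

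For any $t>0$, we have $\binom{n+h}h\le(1+t)^n(1+1/t)^h$. Hence

$$P_n\le n!\Pr(T=\tilde T=R=n)\le\sum_h\binom{n+h}hP_{n+h}\frac{\rho^{2h}}{h!}\le C_t(n+1)[(1+t)\lambda]^n.$$

Letting $t\downarrow0$ shows that the tail index is again $\lambda$. ∎

## Appendix D. Proofs in Section 5

**Proof of Theorem 5.1(a).** Fix $y\in(x,x_k)$ and put $\Lambda=y/\rho^2$. All bounds below are uniform over $\mathfrak M$.

On the cells used by the estimator, (1), (3) and Assumption 3 give

$$M(a,b,u)\le C_0e^x\lambda^u\rho^{2u-a-b}\le e^{O(L)}.$$

The variable $Y^\circ$ is bounded, and $c!\,(a-c)!\,(b-c)!\le u!$. By Assumption 4, each estimated moment therefore has variance at most

$$\frac{C\,u!\,M(a,b,u)}N\le\frac{\exp\{L\log L+O(L)\}}N.$$

Let $\epsilon_N$ be the largest discrepancy on these cells between the moments of the true and the selected structure. It is at most twice the largest estimation error plus $1/N$. There are $O(L^2)$ cells, and $L\log L\le\log N-\ell_N\log\log\log N$. Thus

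$$E\epsilon_N\le\exp\{-\tfrac12\ell_N\log\log\log N+O(\ell_N)\}.\tag{D.1}$$

Apply Lemma B.3 to the two structures when $\max(a,b)\le L$. When $\max(a,b)>L$, the ratios defining $\kappa$ and $\kappa^Y$ are at most $2C_0(x/y)^L$, by (3) and Assumption 3. Hence

$$\begin{aligned}\kappa&\le3\tau\kappa+e^{O(L)}\epsilon_N+2C_0(x/y)^L,\\ \kappa^Y&\le\tau(\kappa^Y+4\kappa)+e^{O(L)}\epsilon_N+2C_0(x/y)^L.\end{aligned}$$

Since $\tau<1/3$, (D.1) gives $E(\kappa+\kappa^Y)=O((x/y)^L)$. Moreover, $P_k\ge1/C_0$ and

$$P_k(\bar m_k-\bar m_k')=H_k^Y(k,k)-\bar m_k'H_k(k,k).$$

The expected errors at $s$ and at $s'$ are therefore $O((x/y)^L)$. The estimator does not depend on $y$, so letting $y\uparrow x_k$ proves (a). ∎

**Proof of Theorem 5.1(b).** Use the construction in the proof of Theorem 4.6, with $y=\bar x_k$ and $P_n$ proportional to $\lambda^n$. Now $|e_n|=\frac{n+1}{k+1}(y/x)^{n-k}$ is unbounded. Fix $t>0$, let $J=\lceil(1+t)\ell_N\rceil$, and replace $e_n$ by zero for $n>J$. Take

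$$\delta=\frac{k+1}{4(J+1)}\Big(\frac xy\Big)^{J-k},$$

so that $|\delta e_n|\le1/4$ for all $n$.

The cancellations in Steps 1 and 3 do not use nonnegativity. They show that the untruncated perturbation leaves the observed measure unchanged. By (C.2), the omitted part has absolute mass at most

$$\sum_{n>J}\frac{C^{n+1}}{n!}\le\frac{e^{O(J)}}{J!}=o(1/N).$$

After normalization, the truncated array therefore defines a structure whose law of $O_i$ is within total variation distance $o(1/N)$ of the base law.

In both structures, $X_n(n,n)\le C\lambda^n$ and $X_k(k,k)\ge1/C$. By (1) and Assumption 3, $M(n,n,n)\le Ce^x\lambda^n$. Both structures thus belong to $\mathfrak M$ when $C_0$ is large enough.

Their laws of $N$ independent records are at total variation distance $o(1)$, while their targets differ by

$$\frac{|s-s'|\,\delta}{4(k+1)(1+\delta)}.$$

Le Cam's two-point inequality states that the larger of the two absolute risks is at least half the difference in targets times one minus the total variation distance. It gives a lower bound of

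$$\exp\{-[(1+t)\log(\bar x_k/x)+o(1)]\,\ell_N\}.$$

Since $t>0$ is arbitrary, (b) follows. ∎
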